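\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\Gh}{\widehat G}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Sampling patterns that identify a convolution operator]
{Sampling patterns that identify a convolution operator in dynamical sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An unknown convolution operator $B$ on a finite abelian group $G$ of order $d$ acts on an unknown state $x$, and the values $(B^\ell x)(g)$ are recorded for $(g,\ell)$ in an arbitrary finite set $\Lambda$. We find all $\Lambda$ that determine the spectrum of $B$, and all $\Lambda$ that determine both $B$ and $x$, for almost every pair $(B,x)$. Any $2d+1$ samples determine $B$ and $x$, unless $\Lambda$ lies in a coset of a proper subgroup of $G\times\ZZ$. No low-pass assumption is needed. Among the patterns with at most $2d$ samples, only the uniform patterns of Aldroubi and Krishtal determine the spectrum. For uniform subsampling by a factor $m$, we also reduce their $2m$ time levels to the optimal number $\lceil 5m/4\rceil$ for every low-pass filter and almost every complex signal.
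\end{abstract}
\maketitle

\section{Introduction.}

A network of sensors rarely sees the whole state of an evolving system, and dynamical sampling asks when repeated measurements can make up for the missing locations \cite{ADK13, ACMT17, ACKM25}. Aldroubi and Krishtal \cite{AK16} studied this question for an unknown evolution operator. They proved \cite[Theorem 4.1]{AK16} that the spectrum of a convolution operator on $\ZZ_d$ can be recovered, for almost every initial state, if every $m$-th coordinate is observed at $2m$ consecutive time levels. This makes $2d$ samples in all. If the filter is low-pass, its eigenvalues can be put in order and the operator itself is recovered. The proof depends on the uniform placement of the sensors, which splits the problem into independent instances of Prony's method. For other sensor sets $\Omega$, the results of \cite[Section 3]{AK16} use, for a generic convolution operator, either $2d$ time levels or about $(|\Omega|+1)d$ samples.

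Later work on convolution operators has kept the uniform sampler. Tang \cite{T17} extended the theorem to $\ell^2(\ZZ)$, again with $2m$ levels, and perturbed samples are treated in \cite{AHK18, CHWY26}. Beinert and Hasannasab \cite{BH21} identify the system from phaseless samples, under a low-pass assumption or with specially designed sampling vectors. For general matrices, Cheng and Tang \cite[Problem 1]{CT21} posed the identification problem with sensor locations that vary in time. They treated fixed locations, using $2d$ levels in the generic case. The spectral information visible to a single probe is studied in \cite{O26}, and recovery from many partially observed trajectories in \cite{KMT22, G26}.

In this paper we settle the generic identification problem for convolution operators and all space-time patterns. We show that the uniform structure can be abandoned at the cost of exactly one sample. Apart from an arithmetic obstruction, any $2d+1$ samples determine both the operator and the signal, wherever and whenever they are taken. With $2d$ samples, every pattern other than the uniform one fails to determine even the spectrum. In particular, any set $\Omega$ of stationary sensors yields the spectrum after $\lfloor 2d/|\Omega|\rfloor+1$ time levels, and this is optimal unless $\Omega$ is a coset of a subgroup. These results hold for almost every operator, and we show by an example that they cannot hold for every operator. They concern uniqueness, and we do not offer a fast algorithm for a general pattern.

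Our approach is to view the vector of samples as a sum of $d$ points, one on each of $d$ polynomial curves. When the curves coincide, such sums are well understood. A generic sum has a unique decomposition if the sums do not fill the span of the curve. If they fill it with no parameters to spare, uniqueness characterizes the rational normal curve; see \cite{CC06} and \cite[Theorem 6.1]{CR06}. Sums of points on different varieties, known as joins, are studied in \cite{A87, B11, BC25}, and \cite{BC25} uses a group action to control their dimension. We borrow from this theory the use of tangent spaces, which goes back to Terracini. In our problem the curves span different subspaces, which overlap in a way that depends on the pattern. We control the overlaps by an uncertainty principle.

We now fix the notation. Let $G$ be a finite abelian group of order $d$, for instance $\ZZ_d$, and let $\Gh$ be its group of characters. For a subgroup $K$ of $G$, the group $K^\perp$ consists of the characters equal to $1$ on $K$. A \emph{signal} $x\in\CC^G$ and a \emph{convolution operator} $Bx=a*x$ are described by
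\[
x=\sum_{\chi\in\Gh}c_\chi\chi,\qquad B\chi=\lambda_\chi\chi .
\]
We identify the pair $(B,x)$ with $(c,\lambda)\in\CC^{2d}$. The spectrum $\sigma(B)$ is the set of the numbers $\lambda_\chi$. A \emph{sampling pattern} is a nonempty finite set $\Lambda\subset G\times\{0,1,2,\ldots\}$, and the corresponding \emph{dynamical samples} are
\begin{equation}\label{samples}
(B^\ell x)(g)=\sum_{\chi\in\Gh}c_\chi\,\chi(g)\lambda_\chi^\ell,\qquad (g,\ell)\in\Lambda .
\end{equation}
We write $H_\Lambda$ for the subgroup of $G\times\ZZ$ generated by the differences of elements of $\Lambda$. A \emph{uniform block} is a pattern
\begin{equation}\label{block}
(g_0+K)\times\{\ell_0,\ldots,\ell_0+2m-1\},
\end{equation}
where $K$ is a subgroup of index $m$. It has $2d$ elements, and the pattern of \cite[Theorem 4.1]{AK16} is of this form.

Section \ref{curves} contains the facts we need about sums of points on curves. We apply them in Section \ref{patterns} to prove the main result, Theorem \ref{main}. Symmetric filters form a null set and are not covered by that theorem. In Section \ref{uniform} we therefore return to the uniform sampler and find the optimal number of time levels for self-adjoint operators and for low-pass filters.

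\section{Sums of points on polynomial curves}\label{curves}

We say that a property holds for \emph{generic} $t\in\CC^n$ if it holds outside a proper algebraic subset. It then holds almost everywhere. By Chevalley's theorem, a set defined by polynomial equations, logical connectives and quantifiers over $\CC$ is constructible, so that either it or its complement lies in a proper algebraic subset. Hence a property of this kind holds for generic $(c,t)$ if, for generic $t$, it holds for generic $c$.

Throughout this section, $V$ is a finite dimensional complex vector space and $\gamma_1,\ldots,\gamma_n:\CC\to V$ are polynomial maps, which we call \emph{curves}. Repetitions and constant maps are allowed.

\begin{defn}
We denote by $W_k$ the span of the values of $\gamma_k$, which is also the span of its coefficient vectors. For $S\subseteq\{1,\ldots,n\}$ we let $W_S=\sum_{k\in S}W_k$ and $\rho(S)=\dim W_S$.
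\end{defn}

The first lemma is a form of the classical fact that joins with curves have the largest dimension that their linear spans permit (see \cite{A87}). The formula is of the same type as Rado's theorem on independent transversals.

\begin{lem}\label{rank}
Let $E\subseteq V$ be a subspace and let $r_1,\ldots,r_n\ge0$ be integers. For generic $t\in\CC^n$,
\begin{multline*}
\dim\Big(E+\spn\{\gamma_k^{(i)}(t_k):\ 1\le k\le n,\ 0\le i<r_k\}\Big)\\
=\min_{S\subseteq\{1,\ldots,n\}}\Big(\dim(E+W_S)+\sum_{k\notin S}r_k\Big).
\end{multline*}
In particular, if $\sum_{k\in S}r_k\le\rho(S)$ for all $S$, then these vectors $\gamma_k^{(i)}(t_k)$ are linearly independent for generic $t$.
\end{lem}

\begin{proof}
The inequality $\le$ holds for every $t$. A polynomial matrix attains its maximal rank generically, so it is enough to find one $t$ that gives equality.

Let $n=1$. The coordinates of $\gamma_1$ in a basis of $(E+W_1)/E$ are linearly independent polynomials. Their Wronskian is not identically zero, and equality holds wherever it does not vanish.

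For $n>1$, choose $t_n$ so that the formula for the single curve $\gamma_n$ holds with each of the finitely many subspaces $E+W_S$, $S\subseteq\{1,\ldots,n-1\}$, in place of $E$. Then $E'=E+\spn\{\gamma_n^{(i)}(t_n):i<r_n\}$ satisfies
\[
\dim(E'+W_S)=\min\{\dim(E+W_S)+r_n,\ \dim(E+W_{S\cup\{n\}})\}
\]
for all these $S$. The induction hypothesis for $E'$ and $\gamma_1,\ldots,\gamma_{n-1}$ completes the proof.
\end{proof}

\begin{defn}
For $c,t\in\CC^n$ we let
\[
\Phi(c,t)=\sum_{k=1}^n c_k\gamma_k(t_k).
\]
We denote by $P(t)$ the span of the $n$ vectors $\gamma_k(t_k)$ and by $T(t)$ the span of the $2n$ vectors $\gamma_k(t_k)$, $\gamma_k'(t_k)$. The point $(c,t)$ is \emph{regular} if all $c_k\neq0$ and $\dim T(t)=2n$.
\end{defn}

The regular points are those where the differential of $\Phi$ is injective, and its range at such a point is $T(t)$. By Lemma \ref{rank}, a generic point is regular if $\rho(S)\ge2|S|$ for all $S$. The same condition gives a version of the trisecant lemma.

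\begin{lem}\label{trisecant}
Assume that $\rho(S)\ge 2|S|$ for all $S$, and let $t$ be generic. If $\gamma_j(u)\in P(t)$ for some $j$ and some $u\in\CC$, then $\gamma_j(u)$ is a multiple of one of the vectors $\gamma_k(t_k)$.
\end{lem}

\begin{proof}
We may assume that $\dim T(t)=2n$. If the conclusion fails, then $\gamma_j(u)=\sum_{k\in S}a_k\gamma_k(t_k)$ with $|S|\ge2$ and all $a_k\ne0$. Let $t_S=(t_k)_{k\in S}$, and let $\Phi_S$ be the sum map of the curves $\gamma_k$, $k\in S$. Then $(a,t_S)$ is a regular point of $\Phi_S$ whose image lies in $\gamma_j(\CC)$.

A regular point is isolated in its fiber, so each fiber of $\Phi_S$ contains finitely many of them. Hence the regular points mapped into $\gamma_j(\CC)$ form a constructible set of dimension at most $1$. Since $|S|\ge2$, this confines $t_S$ to a proper algebraic subset of $\CC^S$. There are only finitely many choices of $j$ and $S$.
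\end{proof}

One extra dimension is enough for global uniqueness. As in \cite{CC06}, the reason is that two decompositions of a generic sum must have the same tangent space.

\begin{prop}\label{unique}
Assume that $\rho(S)\ge2|S|+1$ for all nonempty $S$, and let $(c,t)$ be generic. If $(b,u)\in\CC^{2n}$ satisfies $\Phi(b,u)=\Phi(c,t)$, then there is a permutation $\pi$ such that
\[
b_k\gamma_k(u_k)=c_{\pi(k)}\gamma_{\pi(k)}(t_{\pi(k)}),\qquad k=1,\ldots,n .
\]
\end{prop}

\begin{proof}
The nonregular points form a proper algebraic subset $Z$ of $\CC^{2n}$. Hence the Zariski closure $Y$ of the range of $\Phi$ is an irreducible variety of dimension $2n$. Let $Y_0$ be the union of the singular locus of $Y$ and the Zariski closure of $\Phi(Z)$. Since $\dim Y_0<2n$, the point $y=\Phi(c,t)$ lies outside $Y_0$ for generic $(c,t)$. In that case every solution $(b,u)$ of $\Phi(b,u)=y$ is regular, and $T(u)$ is a $2n$-dimensional subspace of the tangent space to $Y$ at the smooth point $y$. Thus $T(u)$ is that tangent space, and
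\begin{equation}\label{sametangent}
T(u)=T(t).
\end{equation}

Fix a generic $t$. Lemma \ref{rank}, with $r_k=3$ for one index and $r_j=2$ for the others, shows that $\gamma_k''(t_k)\notin T(t)$. So no curve $\gamma_k$ is contained in $T(t)$, and the set
\[
F=\{u\in\CC^n:\ \gamma_k(u_k)\in T(t)\text{ for all }k\}
\]
is finite. It does not depend on $c$. For generic $c$, the point $y\in P(t)$ therefore lies outside $Y_0$ and outside each of the subspaces $P(u)\cap P(t)$, $u\in F$, that is different from $P(t)$.

Now let $\Phi(b,u)=y$. By \eqref{sametangent} we have $u\in F$. Since $y\in P(u)$, we get $P(t)\subseteq P(u)$, so the $n$ vectors $\gamma_k(u_k)$ form a basis of $P(t)$. By Lemma \ref{trisecant}, this basis differs from $\gamma_1(t_1),\ldots,\gamma_n(t_n)$ only by order and scaling. The claim follows by comparing the two expansions of $y$.
\end{proof}

To prove nonuniqueness, we will need to know which linear relations among points of the curves can persist when the points move.

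\begin{lem}\label{relation}
Assume that $\rho(R)\ge|R|+1$ for all nonempty $R\subseteq\{1,\ldots,n\}$. Let $\gamma_0$ be another curve, with span $W_0$, and let $I\subseteq\{1,\ldots,n\}$ have at least two elements. Suppose that
\begin{equation}\label{moving}
\gamma_0(u(t))=\sum_{k\in I}a_k(t)\gamma_k(t_k)
\end{equation}
on an open ball in $\CC^n$, where $u$ and the $a_k$ are holomorphic and the $a_k$ have no zeros. Then $\rho(I)=|I|+1$ and $W_0\subseteq W_I$.
\end{lem}

\begin{proof}
Let $P_I(t)$ and $T_I(t)$ be the spaces $P(t)$ and $T(t)$ formed with the curves $\gamma_k$, $k\in I$. Differentiating \eqref{moving} with respect to $t_k$, $k\in I$, we obtain
\[
a_k\gamma_k'(t_k)-\frac{\partial u}{\partial t_k}\,\gamma_0'(u)\in P_I(t).
\]
Hence $\dim T_I(t)\le|I|+1$ on the ball, and $\dim T_I(t)\le|I|$ if $u$ is constant. On the other hand, Lemma \ref{rank} gives, for generic $t$,
\[
\dim T_I(t)=\min_{R\subseteq I}\big(\rho(R)+2|I\setminus R|\big).
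\]
The term with $R=\emptyset$ equals $2|I|\ge|I|+2$. A term with $\emptyset\ne R\ne I$ is at least $|I|+1+|I\setminus R|\ge|I|+2$. So the minimum is attained at $R=I$, where the term is $\rho(I)\ge|I|+1$. It follows that $\rho(I)=|I|+1$ and that $u$ is not constant. By \eqref{moving}, the polynomial map $\gamma_0$ then takes values in $W_I$ at infinitely many points, and so $W_0\subseteq W_I$.
\end{proof}

\section{Recovery from an arbitrary sampling pattern}\label{patterns}

We fix a pattern $\Lambda$ and attach to each character the curve
\[
\gamma_\chi(t)=\big(\chi(g)t^\ell\big)_{(g,\ell)\in\Lambda}\in\CC^\Lambda .
\]
We use the notation of Section \ref{curves} with the index set $\Gh$. The vector of samples \eqref{samples} is then $\Phi(c,\lambda)$.

\begin{defn}\label{determine}
The pattern $\Lambda$ \emph{determines the spectrum} if, for generic $(B,x)$, every convolution operator $B'$ and signal $x'$ that produce the same samples satisfy $\sigma(B')=\sigma(B)$. It \emph{determines the pair} if they satisfy $(B',x')=(B,x)$. We say that $\Lambda$ is \emph{ambiguous} if there is a biholomorphic map $\Psi$ between nonempty open subsets of $\CC^{2d}$ that preserves the samples and changes the spectrum at every point.
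\end{defn}

If $\Lambda$ is ambiguous, any rule that assigns a spectrum to the samples is wrong at $z$ or at $\Psi(z)$, for each $z$ in the domain of $\Psi$. Since $\Psi^{-1}$ preserves null sets, no rule is correct almost everywhere. In particular, $\Lambda$ does not determine the spectrum.

The following bound is what makes the shape of the pattern irrelevant. Its proof is the Hilbert--Schmidt norm computation behind the uncertainty principle of Donoho and Stark \cite{DS89}.

\begin{lem}\label{density}
For every $S\subseteq\Gh$ we have $\rho(S)\ge |\Lambda|\,|S|/d$.
\end{lem}

\begin{proof}
Let $\Omega_\ell=\{g:(g,\ell)\in\Lambda\}$. The coefficient of $t^\ell$ in $\gamma_\chi$ equals $\chi$ on $\Omega_\ell\times\{\ell\}$ and vanishes elsewhere. Hence $\rho(S)$ is the sum of the ranks of the matrices $M_\ell=(d^{-1/2}\chi(g))_{g\in\Omega_\ell,\,\chi\in S}$. Each $M_\ell$ is a submatrix of a unitary matrix, so its singular values are at most $1$. Its rank is therefore at least the sum of their squares, which is $|\Omega_\ell||S|/d$. It remains to sum over $\ell$.
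\end{proof}

Note that $(0,1)\in H_\Lambda$ if and only if $H_\Lambda=K\times\ZZ$ for a subgroup $K$ of $G$. In that case all sensor locations lie in one coset $g_0+K$.

\begin{lem}\label{parallel}
Assume that $H_\Lambda=K\times\ZZ$ and $t\neq0$. Then $\gamma_{\psi}(s)$ is a nonzero multiple of $\gamma_\chi(t)$ if and only if $s=t$ and $\psi\in\chi K^\perp$.
\end{lem}

\begin{proof}
No entry of $\gamma_\chi(t)$ vanishes and $\Lambda$ contains a point with $\ell>0$, so either condition implies $s\ne0$. The ratio of the entries of the two vectors is the restriction to $\Lambda$ of the homomorphism $(g,\ell)\mapsto(\psi/\chi)(g)(s/t)^\ell$. It is constant on $\Lambda$ if and only if the homomorphism is trivial on $H_\Lambda=K\times\ZZ$.
\end{proof}

We can now list all pairs that have the same samples as a generic one.

\begin{prop}\label{enough}
Assume that $H_\Lambda=K\times\ZZ$, and that either $|\Lambda|\ge2d+1$ or $\Lambda$ is a uniform block. For generic $(c,\lambda)$, the solutions of $\Phi(c',\lambda')=\Phi(c,\lambda)$ are exactly the points given by
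\begin{equation}\label{permute}
\lambda'_\chi=\lambda_{\pi(\chi)},\qquad c'_\chi\,\chi(g_0)=c_{\pi(\chi)}\,\pi(\chi)(g_0),
\end{equation}
where $\pi$ is a permutation of $\Gh$ that preserves each coset of $K^\perp$.
\end{prop}

\begin{proof}
The curve $\gamma_\chi/\chi(g_0)$ depends only on the coset $\chi K^\perp$, so \eqref{permute} always preserves the samples.

If $|\Lambda|\ge2d+1$, Lemma \ref{density} gives $\rho(S)>2|S|$ for all nonempty $S$. Proposition \ref{unique} and Lemma \ref{parallel} then show that there are no other solutions.

For the block \eqref{block} we argue as in \cite{AK16}. Fourier inversion on $K$ turns the samples into the sums $\sum_{\chi\in C}c_\chi\chi(g_0)\lambda_\chi^\ell$, where $C$ runs through the cosets of $K^\perp$ and $\ell$ takes $2m$ consecutive values. Each sum has $m$ terms, and generically its nodes $\lambda_\chi$ are distinct and its weights $c_\chi\chi(g_0)\lambda_\chi^{\ell_0}$ are nonzero. A competing sum brings the total number of nodes to at most $2m$. Since a Vandermonde matrix with distinct nodes is invertible, the two sums have the same nodes with the same weights. This is \eqref{permute}.
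\end{proof}

We turn to the negative results and begin with the two simpler obstructions.

\begin{prop}\label{easy}
If $(0,1)\notin H_\Lambda$ or $|\Lambda|<2d$, then $\Lambda$ is ambiguous.
\end{prop}

\begin{proof}
Let $(0,1)\notin H_\Lambda$. Characters separate the points of $(G\times\ZZ)/H_\Lambda$, so there are $\psi\in\Gh$ and a unimodular $\tau\ne1$ such that $\psi(g)\tau^\ell$ has a constant value $\kappa$ on $\Lambda$. The invertible linear map given by $\lambda'_{\psi\chi}=\tau\lambda_\chi$ and $c'_{\psi\chi}=c_\chi/\kappa$ preserves the samples. It changes the spectrum whenever the $\lambda_\chi$ are distinct and have a nonzero sum.

Now let $N=|\Lambda|<2d$, and take a generic point $(c,\lambda)$. The $\lambda_\chi$ are distinct, and the differential of $\Phi$ has constant rank near this point. Lemmas \ref{rank} and \ref{density} give
\[
\dim P(\lambda)\ge\min_S\big(N|S|/d+d-|S|\big)=\min\{N,d\}.
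\]
If every vector in the kernel of the differential had zero $\lambda$-component, the rank would be $d+\dim P(\lambda)>N$, which is impossible. So some kernel vector has a nonzero $\lambda$-component. By the constant rank theorem it extends to a local holomorphic vector field tangent to the fibers of $\Phi$. The flow of this field over a short time preserves the samples and moves $\lambda$ by a small nonzero amount. Since the $\lambda_\chi$ are distinct, it changes the spectrum.
\end{proof}

There remains the critical case $|\Lambda|=2d$. By Lemmas \ref{rank} and \ref{density} a generic point is then regular, so a count of dimensions cannot decide the question. We construct a second solution from an extra point in which one of the curves meets a hyperplane.

\begin{prop}\label{critical}
Assume that $H_\Lambda=K\times\ZZ$ and $|\Lambda|=2d$. If $\Lambda$ is not a uniform block, then it is ambiguous.
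\end{prop}

\begin{proof}
By Lemma \ref{density} we have $\rho(S)\ge2|S|$ for all $S$, and equality holds for $S=\Gh$. Let $A$ be a minimal nonempty set with $\rho(A)=2|A|$. Put $n=2|A|-1$ and list each element of $A$ twice, as
\[
\chi_0=\chi_1,\quad\chi_2=\chi_3,\quad\ldots,\quad\chi_{n-1}=\chi_n .
\]
We write $\gamma_k$ for $\gamma_{\chi_k}$. Every nonempty $R\subseteq\{1,\ldots,n\}$ satisfies
\begin{equation}\label{slack}
\rho(\{\chi_k:k\in R\})\ge|R|+1 .
\end{equation}
Indeed, if these characters exhaust $A$, the left side is $n+1$. Otherwise they form a proper subset $S$ of $A$, and minimality gives $\rho(S)\ge2|S|+1\ge|R|+1$.

\emph{Step 1: an extra root.}
Let $\Theta$ be the set of times that occur in $\Lambda$, and write $\gamma_0(u)=\sum_{\ell\in\Theta}w_\ell u^\ell$. The vectors $w_\ell\in W_A$ are linearly independent. By \eqref{slack} and Lemma \ref{rank}, for generic $t\in\CC^n$ the vectors $\gamma_1(t_1),\ldots,\gamma_n(t_n)$ span a hyperplane in $W_A$. This hyperplane contains none of the vectors $\gamma_k'(t_k)$, as we see by raising one $r_k$ from $1$ to $2$ in that lemma. It contains none of the $w_\ell$, as we see by adding the constant curve $w_\ell$ to the family.

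Using a fixed basis of $W_A$, define the polynomial
\[
f_t(u)=\det\big(\gamma_0(u),\gamma_1(t_1),\ldots,\gamma_n(t_n)\big).
\]
For generic $t$, its coefficient of $u^\ell$ is nonzero exactly when $\ell\in\Theta$. So it has $\max\Theta-\min\Theta$ nonzero roots, counted with multiplicity.

Let $A_0=A\cap\chi_0K^\perp$. If $\chi_k\in A_0$, then $\gamma_k$ is a nonzero constant multiple of $\gamma_0$. Hence the $2|A_0|-1$ numbers $t_k$ with $k\ge1$ and $\chi_k\in A_0$ are roots of $f_t$. They are simple roots, because $\gamma_k'(t_k)$ is not in the hyperplane. We also have
\[
\max\Theta-\min\Theta\ \ge\ |\Theta|-1\ =\ \rho(A_0)-1\ \ge\ 2|A_0|-1 .
\]
Suppose that equality holds throughout. Then $\Theta$ consists of $2|A_0|\le2m$ consecutive integers, where $m=|K^\perp|$ is the index of $K$. Since $\Lambda\subseteq(g_0+K)\times\Theta$ and $|\Lambda|=2m|K|$, the pattern is a uniform block, contrary to our assumption. Thus $f_t$ has a nonzero root $u$ that differs from every $t_k$ with $\chi_k\in A_0$.

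\emph{Step 2: the resulting relation involves every point.}
The coefficients of $f_t$ are polynomials in $t$. Outside a proper algebraic subset, its distinct roots are therefore locally holomorphic functions of $t$. So on a small ball of generic points, on which all $t_k\ne0$, we can choose the root $u=u(t)$ of Step 1 holomorphically. Then
\begin{equation}\label{circuit}
\gamma_0(u(t))=\sum_{k=1}^n a_k(t)\gamma_k(t_k),
\end{equation}
and the $a_k$ are holomorphic by Cramer's rule. After shrinking the ball, we may assume that $a_k$ has no zeros for $k$ in some set $I$ and vanishes identically for $k\notin I$.

The set $I$ is not empty, because $u\ne0$. If $I=\{k\}$, Lemma \ref{parallel} gives $u=t_k$ and $\chi_k\in A_0$, which we have excluded. So $|I|\ge2$, and \eqref{slack} allows us to apply Lemma \ref{relation}. For $S=\{\chi_k:k\in I\cup\{0\}\}$ it gives
\[
\rho(S)=|I|+1\le2|S|,
\]
where the inequality holds because each character is listed only twice. Since $\rho(S)\ge2|S|$, equality holds, and the minimality of $A$ forces $S=A$. Hence $|I|=2|A|-1=n$. Thus $n\ge2$, and all coefficients in \eqref{circuit} are nonzero.

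\emph{Step 3: two solutions.}
We rewrite \eqref{circuit} as
\[
\sum_{k\text{ odd}}a_k\gamma_k(t_k)=\gamma_0(u)-\sum_{k\ge2\text{ even}}a_k\gamma_k(t_k).
\]
Each side has one term for each character in $A$. Adding $\sum_{\chi\notin A}\gamma_\chi(\mu_\chi)$ to both sides, we obtain an equality $\Phi(z)=\Phi(z')$ with $z,z'\in\CC^{2d}$, where $z$ comes from the left side. The $t_k$ range over an open set and the $\mu_\chi$ are arbitrary. We can therefore choose them all distinct and such that $z$ is regular. Then $t_2$ belongs to the spectrum at $z'$ and not to the spectrum at $z$.

Since $|\Lambda|=2d$, the inverse function theorem gives a holomorphic local inverse of $\Phi$ that sends $\Phi(z)$ to $z$. Composing it with $\Phi$, we get a holomorphic map $\Psi$ near $z'$ that preserves the samples and sends $z'$ to $z$. By continuity, $\Psi$ changes the spectrum at all points close to $z'$. Some of these points are regular, and near such a point $\Psi$ is biholomorphic.
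\end{proof}

Together, the three propositions give the classification.

\begin{thm}\label{main}
Let $G$ be a finite abelian group of order $d$, and let $\Lambda$ be any sampling pattern.
\begin{enumerate}
\item $\Lambda$ determines the spectrum if and only if either $\Lambda$ is a uniform block, or
\[
|\Lambda|\ge2d+1\quad\text{and}\quad(0,1)\in H_\Lambda .
\]
\item $\Lambda$ determines the pair $(B,x)$ if and only if either $\Lambda=G\times\{\ell_0,\ell_0+1\}$ for some $\ell_0$, or
\[
|\Lambda|\ge2d+1\quad\text{and}\quad H_\Lambda=G\times\ZZ .
\]
\end{enumerate}
If the condition in \textup{(1)} or \textup{(2)} fails, then no function of the samples equals $\sigma(B)$ or $(B,x)$, respectively, for almost every $(B,x)\in\CC^{2d}$.
\end{thm}

\begin{proof}
The patterns in (1) determine the spectrum by Proposition \ref{enough}. All other patterns are ambiguous by Propositions \ref{easy} and \ref{critical}, so they allow neither the spectrum nor the pair to be recovered almost everywhere.

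For a pattern in (1), write $H_\Lambda=K\times\ZZ$. The patterns in (2) are exactly those with $K=G$. For them the identity is the only permutation allowed in \eqref{permute}, so the pair is determined. If $K\ne G$, a transposition within $K^\perp$ defines through \eqref{permute} an invertible linear map that preserves the samples and changes almost every $B$.
\end{proof}

For the stationary sensors considered in \cite{AK16}, the theorem takes the following form.

\begin{cor}\label{fixed}
Let $\Omega\subseteq G$ be nonempty. The samples
\[
\{x(i),Bx(i),\ldots,B^{\ell_i}x(i):\ i\in\Omega\}
\]
determine the spectrum whenever $\sum_{i\in\Omega}(\ell_i+1)\ge2d+1$. The least $L$ for which $\Omega\times\{0,\ldots,L-1\}$ determines the spectrum is
\[
L=\begin{cases}
2d/|\Omega|,&\text{if $\Omega$ is a coset of a subgroup};\\
\lfloor 2d/|\Omega|\rfloor+1,&\text{otherwise}.
\end{cases}
\]
In both statements, the same samples determine the pair $(B,x)$ if and only if $\Omega-\Omega$ generates $G$.
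\end{cor}

\begin{proof}
If there are at least $2d$ samples, some sensor is read at times $0$ and $1$. Hence $H_\Lambda=K\times\ZZ$, where $K$ is generated by $\Omega-\Omega$, and Theorem \ref{main} applies.
\end{proof}

\begin{exmp}
Let $G=\ZZ_d$ and $d=mJ$ with $m,J\ge2$. The $J$ uniformly spaced sensors of \cite{AK16} never determine a generic $B$, however long they are read. If the single value $x(1)$ is added to their first $2m$ readings, both $B$ and $x$ are determined. The same is true of $J$ adjacent sensors read at $2m+1$ consecutive times. A sensor that moves with constant speed, so that $\Lambda\subset\{(\ell\bmod d,\ell):\ell\ge0\}$, never determines the spectrum, since $(0,1)\notin H_\Lambda$.
\end{exmp}

Theorem 4.1 of \cite{AK16} holds for every $B$ and almost every $x$. For general patterns an exceptional set of operators is unavoidable, even if the eigenvalues are simple and the number of samples is of order $d^2$.

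\begin{exmp}\label{exceptional}
Let $G=\ZZ_d$ with $d\ge36$, $n=\lfloor d/4\rfloor$, and $\Lambda=\{0,\ldots,n-1\}^2$. This pattern determines the pair by Theorem \ref{main}. Put $\omega=e^{2\pi i/d}$ and index the characters by $\chi_k(g)=\omega^{kg}$. For $S\subset\ZZ_d$ with $|S|=2n$, let $B_S$ have eigenvalues $\lambda_k=\omega^k$ for $k\in S$ and $\lambda_k=2\omega^k$ for $k\notin S$. Then
\[
(B_S^\ell x)(g)=h_1(g+\ell)+2^\ell h_2(g+\ell),
\]
where $h_1(j)=\sum_{k\in S}c_k\omega^{kj}$ and $h_2(j)=\sum_{k\notin S}c_k\omega^{kj}$. As $x$ varies, the restrictions of $h_1$ and $h_2$ to $\{0,\ldots,2n-2\}$ run through all pairs of vectors. So the range of the linear map from $x$ to the samples does not depend on $S$, whereas $\sigma(B_S)$ does. Consequently, no rule can return $\sigma(B_S)$ for almost every $x$ for two different sets $S$.
\end{exmp}

\begin{rem}
The exceptional set in the positive part of Theorem \ref{main} lies in the zero set of a nonzero polynomial. That part therefore also holds for almost every real filter and real signal, and for almost every self-adjoint $B$ and complex signal. Moreover, for the patterns in (2) the map $\Phi$ is generically injective, hence birational onto the closure of its range. So $B$ and $x$ are rational functions of the samples, and near a generic pair they depend on the samples in a Lipschitz way. We do not estimate the Lipschitz constant.
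\end{rem}

\begin{rem}
The method also applies if $B$ is diagonal in any known orthonormal basis $\{\varphi_k\}$, such as a graph Fourier basis. The proof of Lemma \ref{density} then gives $\rho(S)\ge\sum_{k\in S}\sum_{(g,\ell)\in\Lambda}|\varphi_k(g)|^2$. By Proposition \ref{unique}, the pattern $\Omega\times\{0,\ldots,L-1\}$ determines the spectrum if $L\sum_{g\in\Omega}|\varphi_k(g)|^2>2$ for every $k$.
\end{rem}

\section{Recovery of self-adjoint and low-pass filters in the case of a uniform sampler}\label{uniform}

In this section we work in the setting of \cite[Section 4]{AK16}. Thus $G=\ZZ_d$, the number $d=mJ$ is odd, and $\Lambda=m\ZZ_d\times\{0,\ldots,L-1\}$. We index the characters by $k\in\ZZ_d$, as in Example \ref{exceptional}. By Fourier inversion on $m\ZZ_d$, the samples are equivalent to the numbers
\begin{equation}\label{classes}
s_j(\ell)=\sum_{k\equiv j\ (\mathrm{mod}\ J)}c_k\lambda_k^\ell,\qquad j\in\ZZ_J,\quad 0\le\ell<L .
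\end{equation}
The operator $B$ is self-adjoint if all $\lambda_k$ are real. We call it \emph{symmetric} if, in addition, $\lambda_{-k}=\lambda_k$. We call it \emph{low-pass} if it is symmetric and $\lambda_0>\lambda_1>\dots>\lambda_{(d-1)/2}$.

For such operators, \eqref{classes} contains several real exponential sums with the same nodes. It is well known in array processing that sums with common nodes need fewer terms than a single sum \cite{SWK85, WZ89}. We use this idea in the following form.

\begin{lem}\label{channels}
Let $\nu_1,\ldots,\nu_r$ be distinct real numbers with $r\le M$, and let $y_i(\ell)=\sum_{k=1}^r b_{ik}\nu_k^\ell$, $i=1,\ldots,q$. For almost every $b\in\RR^{q\times r}$, the polynomial $\prod_k(z-\nu_k)$ is the unique monic polynomial $p(z)=\sum_np_nz^n$ of least degree that satisfies
\begin{equation}\label{hankel}
\sum_n p_n\,y_i(\ell+n)=0,\qquad 1\le i\le q,\quad 0\le\ell<\lceil M/q\rceil .
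\end{equation}
Hence the nodes can be found from the first $M+\lceil M/q\rceil$ terms of the sequences $y_i$.
\end{lem}

\begin{proof}
The left side of \eqref{hankel} equals $\sum_k b_{ik}\nu_k^\ell p(\nu_k)$. So it suffices to show that the matrix $(b_{ik}\nu_k^\ell)$, with rows $(i,\ell)$ and columns $k$, has rank $r$ for almost every $b$. Split the nodes into $q$ possibly empty groups of size at most $\lceil M/q\rceil$. Let $b_{ik}=1$ if $\nu_k$ is in the $i$-th group, and $b_{ik}=0$ otherwise. The matrix is then block diagonal with injective Vandermonde blocks. Thus one of its minors of order $r$ is a nonzero polynomial in $b$.
\end{proof}

\begin{thm}\label{lowpass}
Let $d=mJ$ be odd, and let $\Lambda=m\ZZ_d\times\{0,\ldots,L-1\}$.
\begin{enumerate}
\item If $L=\lceil3m/2\rceil$, the spectrum of every self-adjoint convolution operator can be recovered from the samples for almost every $x\in\CC^d$.
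\item If $L=\lceil5m/4\rceil$, the spectrum of every symmetric convolution operator can be recovered for almost every $x\in\CC^d$. If the operator is low-pass, it is recovered completely.
\end{enumerate}
With fewer levels than in \textup{(1)}, no rule recovers the spectrum for almost every self-adjoint $B$ and almost every $x$. If $J>1$, the same is true of \textup{(2)} for low-pass $B$.
\end{thm}

\begin{proof}
Let $B$ be self-adjoint. For each $j$, the real and imaginary parts of $s_j$ are exponential sums with the same nodes, of which there are at most $m$. After terms with equal nodes are merged, the matrix $b$ of their coefficients is a surjective $\RR$-linear function of $x$. So Lemma \ref{channels} applies for almost every $x$, with $M=m$ and $q=2$. This proves (1).

Let $B$ be symmetric. If $j\ne0$, the classes $j$ and $-j$ are different, because $J$ is odd, and they carry the same eigenvalues. We apply the lemma in the same way to the real and imaginary parts of $s_j$ and $s_{-j}$, with $M=m$ and $q=4$. The class $j=0$ carries at most $(m+1)/2$ distinct eigenvalues, and there we take $M=(m+1)/2$ and $q=2$. Since $m$ is odd,
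\[
\frac{m+1}2+\Big\lceil\frac{m+1}4\Big\rceil\le m+\Big\lceil\frac m4\Big\rceil=L .
\]
This gives the spectrum, and a low-pass operator is obtained from its spectrum by sorting. So (2) holds.

For the last claims, let $q=2$ in case (1) and $q=4$ in case (2), and suppose that $qL<(q+1)m$. Additional levels can only help, so we may assume that $L\ge m$. We vary only the parameters of the class $j=1$ in case (1), and of the two classes $j=\pm1$ in case (2). These are $m$ real nodes and $qm$ real coefficients, and they enter the samples through a polynomial map into $\RR^{qL}$. Choose a pair $(B,x)$ at which this map has maximal rank and the eigenvalues have no coincidences except those imposed by symmetry. In case (2) we can take $B$ to be low-pass, because such operators form an open set of symmetric ones.

The differential has a nonzero kernel vector, since $qL<(q+1)m$. This vector moves the nodes, because for fixed distinct nodes and $L\ge m$ the map is linear and injective in the coefficients. As in Proposition \ref{easy}, we obtain a local diffeomorphism of the parameter space that preserves the samples and changes the spectrum. The argument after Definition \ref{determine} completes the proof.
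\end{proof}

\subsection{Algorithm}
For a symmetric operator and $L=\lceil5m/4\rceil$, the proof gives the following procedure.

\medskip
\emph{Step I}. Compute the sequences \eqref{classes} by a discrete Fourier transform of length $J$ at each time level.

\emph{Step II}. For $j=1,\ldots,(J-1)/2$, form the system \eqref{hankel} from the real and imaginary parts of $s_j$ and $s_{-j}$, with $M=m$. For $j=0$, form it from the real and imaginary parts of $s_0$, with $M=(m+1)/2$. In each case find the monic solution of least degree.

\emph{Step III}. Collect the roots of these polynomials to obtain $\sigma(B)$. If $B$ is low-pass, list them in decreasing order to obtain $\lambda_0,\ldots,\lambda_{(d-1)/2}$.

\begin{rem}
Once $B$ is known, finding $x$ is the linear problem of \cite{ADK13}, which for symmetric filters requires some additional samples of $x$. If the signal is real, then $s_{-j}=\overline{s_j}$ for symmetric $B$, and only half of the sequences in Step II are distinct up to sign. Lemma \ref{channels}, with $q=2$ for $j\ne0$ and $q=1$ for $j=0$, then gives the spectrum from $\lceil3m/2\rceil$ levels for almost every $x\in\RR^d$. We leave open the classification of arbitrary patterns for symmetric filters.
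\end{rem}

\begin{thebibliography}{99}

\bibitem{A87} B.~{\AA}dlandsvik, \emph{Joins and higher secant varieties}, Math. Scand., 61 (1987), pp.~213--222.

\bibitem{ACKM25} A.~Aldroubi, C.~Cabrelli, I.~Krishtal, and U.~Molter, \emph{Dynamical sampling: a survey}, arXiv:2511.10769.

\bibitem{ACMT17} A.~Aldroubi, C.~Cabrelli, U.~Molter, and S.~Tang, \emph{Dynamical sampling}, Appl. Comput. Harmon. Anal., 42 (2017), pp.~378--401.

\bibitem{ADK13} A.~Aldroubi, J.~Davis, and I.~Krishtal, \emph{Dynamical sampling: time-space trade-off}, Appl. Comput. Harmon. Anal., 34 (2013), pp.~495--503.

\bibitem{AHK18} A.~Aldroubi, L.~Huang, I.~Krishtal, A.~Ledeczi, R.~R. Lederman, and P.~Volgyesi, \emph{Dynamical sampling with additive random noise}, arXiv:1807.10866.

\bibitem{AK16} A.~Aldroubi and I.~Krishtal, \emph{Krylov subspace methods in dynamical sampling}, arXiv:1412.1538.

\bibitem{B11} E.~Ballico, \emph{Joins and generic uniqueness of a secant space}, Int. J. Pure Appl. Math., 71 (2011).

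\bibitem{BH21} R.~Beinert and M.~Hasannasab, \emph{Phase retrieval and system identification in dynamical sampling via Prony's method}, arXiv:2103.10086.

\bibitem{BC25} A.~T. Blomenhofer and A.~Casarotti, \emph{On defectivity of joins, reducible secants and Fr\"oberg's conjecture}, arXiv:2509.10443.

\bibitem{CHWY26} H.~Cai, L.~Huang, T.~Wang, and J.~You, \emph{Robust spectral recovery for dynamical sampling}, arXiv:2604.09477.

\bibitem{CT21} J.~Cheng and S.~Tang, \emph{Estimate the spectrum of affine dynamical systems from partial observations of a single trajectory data}, arXiv:2105.02945.

\bibitem{CC06} L.~Chiantini and C.~Ciliberto, \emph{On the concept of $k$-secant order of a variety}, J. London Math. Soc., 73 (2006), pp.~436--454.

\bibitem{CR06} C.~Ciliberto and F.~Russo, \emph{Varieties with minimal secant degree and linear systems of maximal dimension on surfaces}, Adv. Math., 200 (2006), pp.~1--50; arXiv:math/0406494.

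\bibitem{DS89} D.~L. Donoho and P.~B. Stark, \emph{Uncertainty principles and signal recovery}, SIAM J. Appl. Math., 49 (1989), pp.~906--931.

\bibitem{G26} L.~Gong, \emph{Identification and recovery of linear dynamics from partial trajectories}, arXiv:2610.04455.

\bibitem{KMT22} C.~K\"ummerle, M.~Maggioni, and S.~Tang, \emph{Learning transition operators from sparse space-time samples}, arXiv:2212.00746.

\bibitem{O26} V.~Oussa, \emph{What time reveals. Open problems in dynamical sampling posed by Akram Aldroubi}, arXiv:2612.42389.

\bibitem{SWK85} T.-J. Shan, M.~Wax, and T.~Kailath, \emph{On spatial smoothing for direction-of-arrival estimation of coherent signals}, IEEE Trans. Acoust. Speech Signal Process., 33 (1985), pp.~806--811.

\bibitem{T17} S.~Tang, \emph{System identification in dynamical sampling}, Adv. Comput. Math., 43 (2017), pp.~555--580.

\bibitem{WZ89} M.~Wax and I.~Ziskind, \emph{On unique localization of multiple sources by passive sensor arrays}, IEEE Trans. Acoust. Speech Signal Process., 37 (1989), pp.~996--1000.

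\end{thebibliography}

\end{document}
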